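# Space and Accuracy of Feasible Answers to Optimization Queries Under Parametric Aggregation Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

An OPAC query, in the form studied by Guha, Gunopulos, Koudas, Srivastava and Vlachos, gives upper bounds on the sums of $n$ nonnegative integer attributes and asks for the most profitable set of tuples that respects them. Their index is small, but its answers may exceed the bounds. We study indices whose answers respect every bound and achieve a fraction $\rho$ of the optimal profit. Here $n\ge2$ and $0<\rho<1$ are fixed, and the query time is polylogarithmic in the number $N$ of tuples and in the range of the values.

We construct a deterministic index of size $N^{O(\Phi)}$, up to polylogarithmic factors, where
$$\Phi=1+\rho\sqrt n+\frac{n\rho^2}{\ln(1/\rho)}.$$
We prove two lower bounds that match $\Phi$ up to a constant factor, for all $n$ and $\rho$. Unconditionally, an algorithm that reads the relation through polylogarithmically many aggregates over self-joins needs joins of arity $\Omega(\Phi)$. Under a curse-of-dimensionality hypothesis for partial match, every data structure with polylogarithmic query time needs size $N^{\Omega(\Phi)}$. For indices that store their answers explicitly, we show unconditionally that the optimal exponent is $\Theta(1+n\rho/(1-\rho))$.

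## 1 Introduction

Many requests to a database ask for a set of tuples that together fit within several budgets. Guha et al. [12] called these OPAC (*optimization under parametric aggregation constraints*) queries. Each one is a multi-attribute knapsack problem, and they proposed to index the relation once instead of solving every instance separately. Their index has $O((\log D/\epsilon)^n)$ entries, where $D$ bounds the sums. It owes this size to a relaxation: an answer may exceed each budget by a factor $1+\epsilon$.

**Example 1** Take the relation in Table 1 of [12]. Its tuples $t_1,t_2,t_3$ have weights $(9,11),(11,9),(4,4)$ and profits $100,100,20$. With $\epsilon=0.25$, the set $\{t_1\}$ is accepted as an answer to the query $(10,10)$, although it does not fit. Dividing the budgets by $1+\epsilon$ restores feasibility but loses the profit guarantee. The query $(9,11)$ may then be answered by $\{t_3\}$, which has a fifth of the optimal profit. ■

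The definition of an OPAC query requires the constraints to hold. We therefore ask what the tradeoff between accuracy and space becomes when they do. Let $\rho$ be the guaranteed fraction of the optimal profit, and put
$$\Phi(n,\rho)=1+\rho\sqrt n+\frac{n\rho^2}{\ln(1/\rho)}.$$
For fixed $n\ge 2$ and $\rho$, and polylogarithmic query time, our contributions are the following.

- We give an index whose size and construction time have exponent $O(\Phi)$. It consists of range trees over a self-join of arity $O(\Phi)$.
- We prove that arity $\Omega(\Phi)$ is necessary for any algorithm that works through aggregates over self-joins.
- We prove that exponent $\Omega(\Phi)$ is necessary for arbitrary data structures, even with unlimited preprocessing, assuming a curse of dimensionality for partial match (Definition 2).
- We prove that storing the answers themselves, as in [12], has optimal exponent $\Theta(1+n\rho/(1-\rho))$. At $\rho=1/\sqrt n$ this is $\Theta(\sqrt n)$, whereas $\Phi=O(1)$.

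For large $n$ the tradeoff has four regimes.

| Accuracy | Order of $\Phi$ |
|---|---|
| $\rho\le 1/\sqrt n$ | $1$ |
| $1/\sqrt n\le\rho\le(\ln n)/\sqrt n$ | $\rho\sqrt n$ |
| $(\ln n)/\sqrt n\le\rho\le1/2$ | $n\rho^2/\ln(1/\rho)$ |
| $\rho=1-\epsilon\ge1/2$ | $n/\epsilon$ |

Section 2 gives definitions and Section 3 states the results. Section 4 constructs the index, and Section 5 proves the lower bounds. Section 6 discusses earlier work and the ideas taken from it. Section 7 concludes.

## 2 Definitions

Let $R(A_1,\dots,A_n,P)$ be a relation with at most $N$ tuples, which have distinct identifiers in $\{1,\dots,N\}$. All values are nonnegative integers. For $S\subseteq R$, write $A_j(S)$ and $P(S)$ for the sums over $S$. All sums and budgets are at most $D$.

**Definition 1 ($\rho$-Answer)** A set $S\subseteq R$ is *feasible* for the query $\bar c=(c_1,\dots,c_n)$ if $A_j(S)\le c_j$ for all $j$. Let $\mathrm{OPT}(\bar c)$ be the largest profit of a feasible set. A *$\rho$-answer* is a feasible set with $P(S)\ge\rho\,\mathrm{OPT}(\bar c)$. ■

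We use a word RAM with $\Theta(\log ND)$-bit words. The notation $\tilde O$ hides a polynomial in $\log ND$ whose degree and coefficients may depend on $n$ and $\rho$. In bounds on exponents, arities and widths, the constants in $O$, $\Omega$ and $\Theta$ are absolute.

One lower bound refers to partial match, in its orthogonal vectors form. We are to store sets $B_1,\dots,B_U\subseteq\{1,\dots,\ell\}$. A query $q\in\{0,1\}^\ell$ asks whether $q$ is zero on all of some $B_u$.

**Definition 2 (Partial Match Exponent)** Let $h$ be the infimum of the numbers $\gamma$ with the following property. For some $\beta>0$, all instances with $U\le2^{\beta\ell}$ have a randomized data structure of size $O(2^{\gamma\ell})$ that answers each query in time $\mathrm{poly}(\ell)$, correctly with probability at least $2/3$. ■

A table of all answers gives $h\le1$, and we know of no construction that gives $h<1$. Our curse-of-dimensionality hypothesis is that $h>0$. We keep $h$ explicit in the theorems.

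## 3 Problem Statement

We measure the cost of accuracy in three ways. The second uses *probes of arity $s$*. A probe specifies an arbitrary function from lists of $s$ tuples to integers of $\tilde O(1)$ bits, and receives its sum or its minimum over the self-join $R^s$. This includes counts, sums, minima and maxima under any selection predicate.

**Definition 3 (Cost Measures)**

- $\sigma(n,\rho)$ is the infimum of the numbers $s$ for which some data structure of size $\tilde O(N^s)$ returns the profit of a $\rho$-answer in time $\tilde O(1)$. Preprocessing time is unrestricted.
- $\alpha(n,\rho)$ is the least integer $s\ge1$ for which the profit of a $\rho$-answer can be found with $\tilde O(1)$ adaptive probes of arity $s$ and no other access to $R$. Other computation is unrestricted.
- $\mu(n,\rho)$ is the infimum of the numbers $s$ for which every relation has a family of $\tilde O(N^s)$ sets that contains a $\rho$-answer to every query.

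The algorithms may be randomized, with success probability at least $2/3$ on each query. ■

**Theorem 1** For all $n\ge2$ and $0<\rho<1$,
$$\alpha(n,\rho)=\Theta(\Phi)\qquad\text{and}\qquad h\cdot\Omega(\Phi)\le\sigma(n,\rho)\le O(\Phi).$$
The upper bounds are attained by a deterministic index that is built in time $\tilde O(N^{O(\Phi)})$ and lists its answer in time $\tilde O(1)$ per tuple.

**Theorem 2** For all $n\ge2$ and $0<\rho<1$, we have $\mu(n,\rho)=\Theta(1+n\rho/(1-\rho))$.

In two special cases the arguments lose no constant factor.

**Theorem 3** (a) Let $n\ge2$, and let $t$ be the largest integer with $t(t-1)\le n$. If $\rho<1/t$, then $\alpha=1$ and $\sigma\le1$. If $\rho>1/t$, then $\alpha\ge2$ and $\sigma\ge2h$.

(b) If $n=2$ and $k<1/(1-\rho)<k+1$ for an integer $k$, then $\alpha=\mu=k$ and $hk\le\sigma\le k$.

## 4 Feasible Answers to OPAC Queries

Discarding a tuple from a feasible set frees enough of each budget to pay for rounding a bounded number of smaller tuples. Only the tuples larger than everything discarded need exact treatment. We proceed in three steps:

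- We define the *width* of the part that is kept, which measures how many of these large tuples interact.
- We show that an index of size $\tilde O(N^s)$ competes with every part of width $s$.
- We show that every set has a profitable part of width $O(\Phi)$.

**Definition 4 (Heads and Width)** The *$j$-th order* of a set $S$ lists its tuples by nonincreasing $A_j$, with ties broken by identifier. For $K\subseteq S$, the *head* $H_j$ is the longest initial segment of this order that lies in $K$.

The set $K$ has *width at most $s$* if there are an *exempt* index $j_0$ and disjoint *clusters* $C_1,\dots,C_r\subseteq K$, each of size at most $s$, such that every nonempty head $H_j$ with $j\ne j_0$ lies inside one cluster. We keep only clusters that contain such a head, so $0\le r<n$. ■

**Example 2** Let the three orders of $S$ be $uvxy$, $vuyx$ and $xyuv$, and let $K=\{u,v,x\}$. The heads are $\{u,v,x\}$, $\{u,v\}$ and $\{x\}$. With $j_0=1$ and clusters $\{u,v\}$ and $\{x\}$, the width is at most 2. ■

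### 4.1 Preprocessing $R$

Fix an integer $s\ge1$ and a large constant integer $m>n$. Put $\delta=1/(m+ns)$. Let $\Pi$ be the first $2m(ns)^2\lceil\log_2 2N\rceil$ primes. For $p\in\Pi$, the *color* of a tuple is its identifier modulo $p$.

For each $p\in\Pi$ and each set $Z$ of at most $ns$ colors, we build two range trees [17].

1. The first holds the tuples whose colors are outside $Z$. Their attributes and identifiers are the coordinates.
2. The second holds the nonempty sets of at most $s$ tuples whose colors are in $Z$. Their $n+1$ sums are the coordinates.

There are $\tilde O(1)$ trees, and they take space and construction time $\tilde O(N^s)$. A count, a sum, or a minimum with a point attaining it can be found over any box in time $\tilde O(1)$. Each such operation can also be performed by a probe of arity $s$.

Trees of the first kind provide approximate Pareto sets that are exact in one attribute.

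**Lemma 1** Let $X\subseteq R$ and $j_0$ be given. With $\tilde O(1)$ time and range operations on $X$, one can compute a family $\mathcal F(X)$ of $\tilde O(1)$ subsets of $X$ such that every $T\subseteq X$ has a counterpart $T'\in\mathcal F(X)$ with
$$A_{j_0}(T')\le A_{j_0}(T),\qquad A_j(T')\le(1+\delta)A_j(T)\ \ (j\ne j_0),\qquad P(T')\ge \frac{P(T)}{1+\delta}.\tag{1}$$
Each member is given by its sums and by $\tilde O(1)$ disjoint boxes.

**Proof:** Let $(1+\gamma)^3=1+\delta$. Divide the range of values into $\{0\}$ and the intervals $[(1+\gamma)^i,(1+\gamma)^{i+1})$, $i\ge0$. The *type* of a tuple records the intervals containing $P$ and each $A_j$ with $j\ne j_0$. There are $\tau=\tilde O(1)$ types.

Order each type by increasing $(A_{j_0},\text{identifier})$, and consider its initial segments of length $0$ or $\lceil(1+\gamma)^i\rceil$. Each is a union of at most two boxes, found by binary search with range counts. Replace the part of $T$ in each type by the longest such segment that has no more tuples than that part. Then $A_{j_0}$ does not increase, each other $A_j$ grows by a factor at most $1+\gamma$, and $P$ falls by a factor at most $(1+\gamma)^2$.

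To represent all unions of one segment per type, add the types one at a time. After each addition, group the current sets by their sums $P$ and $A_j$, $j\ne j_0$, using $\{0\}$ and intervals of ratio $(1+\gamma)^{1/\tau}$. Keep a set with least $A_{j_0}$ in each group. This leaves $\tilde O(1)$ sets at every stage, and all stages together cost one more factor $1+\gamma$. ■

### 4.2 Query Answering

Let the *grid* consist of $0$ and the powers of $1+\delta$ in $[1,(1+\delta)D]$. A *plan* consists of:

- an index $j_0$ and a prime $p\in\Pi$;
- disjoint color sets $Z_1,\dots,Z_r$, each of size at most $s$, where $0\le r<n$;
- for each $j\ne j_0$, either an *owner* in $\{1,\dots,r\}$ or no owner;
- grid values $g_{ij}$ and $\pi_i$, for $i\le r$ and $j\ne j_0$;
- a set $T'\in\mathcal F(X)$, where $X$ holds the tuples with colors outside $\bigcup_i Z_i$.

**Algorithm AssembleAnswer($\bar c$)**

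For every plan, do the following.

1. For $i\le r$ and $j\ne j_0$, set
$$b_{ij}=\begin{cases}c_j-A_j(T')-\sum_{i'\ne i}g_{i'j}&\text{if $i$ owns $j$,}\\ g_{ij}&\text{otherwise.}\end{cases}$$
2. For each $i$, consider the nonempty sets of at most $s$ tuples with colors in $Z_i$, profit at least $\pi_i$, and $A_j\le b_{ij}$ for all $j\ne j_0$. Let $C_i'$ be one with least $A_{j_0}$. If there is none, abandon the plan.
3. Record $T'\cup C_1'\cup\dots\cup C_r'$ if it is feasible.

Return the most profitable recorded set.

There are $\tilde O(1)$ plans, and step 2 is one range minimum for each $i$. The colors make the union in step 3 disjoint, so its sums are known. The query time is therefore $\tilde O(1)$, and range reporting lists the answer.

### 4.3 Correctness

**Lemma 2** Let $S$ be feasible, let $K\subseteq S$ have width at most $s$, and let $C$ be the union of its clusters. There is $T\subseteq K\setminus C$ with $P(T)\ge(1-n/m)P(K\setminus C)$ such that, for all $j\ne j_0$,
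$$A_j(H_j)+(1+\delta)\,A_j\big((C\cup T)\setminus H_j\big)\le c_j.\tag{2}$$

**Proof:** If $K=S$, then $H_j=C=S$ and we take $T=\emptyset$. Otherwise put $T_0=K\setminus C$. Let $v_j$ be the $A_j$-value of the first tuple outside $K$ in the $j$-th order. Every tuple of $K\setminus H_j$ has $A_j$-value at most $v_j$.

For each $j\ne j_0$, deal $T_0$ cyclically into $m$ piles, following the $j$-th order. The $A_j$-sums of two piles differ by at most $v_j$, so each is at least $A_j(T_0)/m-v_j$. Mark a least profitable pile. Let $T$ be $T_0$ without the marked piles. The profit bound follows.

The unused budget $\Delta_j=c_j-A_j(C\cup T)$ is at least $v_j$ plus the sum of the pile marked for $j$. Hence $\Delta_j\ge v_j$ and $\Delta_j\ge A_j(T_0)/m$. It follows that
$$A_j\big((C\cup T)\setminus H_j\big)\le ns\,v_j+A_j(T_0)\le(ns+m)\Delta_j=\Delta_j/\delta,$$
which is (2). ■

**Theorem 4** Let $\rho<\rho'$. Suppose that every set $S$ of tuples has a subset $K$ of width at most $s$ with $P(K)\ge\rho'P(S)$. Then, for a sufficiently large constant $m$, AssembleAnswer always returns a $\rho$-answer. Thus $\sigma(n,\rho)\le s$ and $\alpha(n,\rho)\le s$. If one cluster always suffices, then also $\mu(n,\rho)\le s$.

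**Proof:** Let $S$ be optimal for $\bar c$. Take $K$, and then $C$ and $T$ as in Lemma 2.

Two distinct identifiers are congruent modulo at most $\log_2N$ primes. So for a random $p\in\Pi$, two given tuples share a color with probability at most $1/(2m(ns)^2)$. The probability of a repeated color within $C$ is at most $1/4$. The tuples of $T$ that share a color with $C$ have expected profit at most $P(T)/(2m)$. By Markov's inequality, some $p$ gives $C$ distinct colors while these tuples have profit at most $P(T)/m$. Delete them from $T$. This preserves (2).

Consider the following plan, with this $p$ and the exempt index $j_0$. Let $Z_i$ be the colors of $C_i$. Let $i$ own $j$ when $\emptyset\ne H_j\subseteq C_i$. Round $A_j(C_i)$ up to the grid to get $g_{ij}$, and round $P(C_i)$ down to get $\pi_i$. Let $T'$ be the counterpart of $T$ in (1).

If $i$ owns $j$, then (1) and (2) give
$$A_j(C_i)+A_j(T')+\sum_{i'\ne i}g_{i'j}\le A_j(C_i)+(1+\delta)A_j\big((C\cup T)\setminus C_i\big)\le c_j.$$
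So $C_i$ is eligible in step 2, and $C_i'$ exists with $A_{j_0}(C_i')\le A_{j_0}(C_i)$. We check each constraint on the union.

- A constraint with an owner holds by the definition of $b_{ij}$.
- If $j\ne j_0$ has no owner, then $H_j=\emptyset$. The sum is at most $(1+\delta)A_j(C\cup T)\le c_j$, by (2).
- The sum of $A_{j_0}$ is at most $A_{j_0}(C\cup T)\le c_{j_0}$.

The profit is at least $(1-n/m)(1-1/m)P(K)/(1+\delta)$. For large $m$ this is at least $\rho P(S)$.

For the last claim, store $C\cup T'$ for every $j_0$, every set $C$ of at most $s$ tuples, and every $T'\in\mathcal F(R\setminus C)$. By (1) and (2), one of these $\tilde O(N^s)$ sets is a $\rho$-answer. ■

### 4.4 Profitable Subsets of Small Width

We begin with three elementary choices of $K$.

**Lemma 3** Every set $S$ has a subset $K$ of each of the following kinds.

(a) For an integer $k\ge1$: $P(K)\ge\frac k{k+1}P(S)$, and one cluster of size at most $(n-1)k$ suffices.

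(b) For $0<q\le1/2$: $P(K)\ge qP(S)$, and one cluster of size at most $\lceil2qn\rceil$ suffices.

(c) For $t$ as in Theorem 3: $P(K)\ge P(S)/t$, and the width is at most 1.

**Proof:** (a) Put $j_0=n$. For $i=1,\dots,k+1$, let $Y_i$ contain, for each $j<n$, the first tuple of the $j$-th order outside $Y_1\cup\dots\cup Y_{i-1}$, if there is one. These sets are disjoint. Obtain $K$ by removing a least profitable $Y_i$. For $j<n$, the head $H_j$ lies in $Y_1\cup\dots\cup Y_{i-1}$.

(b) Let $Y$ consist of the first tuples of the $n$ orders. If $P(Y)\le P(S)/2$, take $K=S\setminus Y$, whose heads are empty. Otherwise take the $\lceil2q|Y|\rceil$ most profitable tuples of $Y$.

(c) Assume $|S|\ge2$. Form a multigraph with $n$ edges by joining the first two tuples of each order. Partition it into the least possible number $\chi$ of independent classes. Any two classes are joined by an edge.

Merge a maximal family of $u$ disjoint pairs of classes that are joined by exactly one edge. The other $f=\chi-2u$ classes are pairwise joined by at least two edges. By convexity,
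$$n\ge\binom\chi2+\binom f2\ge(u+f)(u+f-1).$$
So there are now $u+f\le t$ classes, each spanning at most one edge. Take the most profitable class, and exempt the index of its edge, if any. Every other head has at most one tuple. ■

The function $\Phi$ comes from the next lemma. Its proof thins a solution slightly at random, which frees enough outside vertices to form a whole new component.

**Lemma 4** Let $G$ be a loopless multigraph with at most $E$ edges and nonnegative vertex weights $w$ of total 1. Let $0<q\le1/8$, and let $s$ be a positive integer with
$$s\ge16q\sqrt E\qquad\text{and}\qquad s\ge\frac{160Eq^2}{\ln(1/q)}.$$
Then some vertex set of weight at least $q$ induces only components with at most $s$ vertices.

**Proof:** Assume $E>0$. Call a set *good* if all its components have at most $s$ vertices. Suppose that every good set weighs less than $q$.

Fewer than $s$ vertices have $w(v)\ge q/s$, since $s$ of them would form a good set of weight at least $q$. So these vertices form a good set, and they weigh less than $q$. The vertices with $\deg v\ge8Ew(v)$ weigh at most $1/4$. Let $V$ be the set of all other vertices. They satisfy
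$$0<w(v)<q/s,\qquad \deg v<8Ew(v).$$

Let $K$ be a heaviest good subset of $V$. For $v\in V\setminus K$, let $\Gamma(v)$ be its set of neighbors in $K$. This set is nonempty, because otherwise $v$ could be added to $K$. Also
$$\sum_{v\in V\setminus K}|\Gamma(v)|\le\sum_{u\in K}\deg u\le8Eq.$$
Hence the vertices with $|\Gamma(v)|>32Eq\,w(v)$ weigh at most $1/4$. The rest of $V\setminus K$ weighs at least $1/2-2q\ge1/4$.

Put $M=32Eq^2/s$. The assumptions on $s$ say that
$$8M\le s,\qquad 5M\le\ln(1/q).$$
Each remaining vertex has $1\le|\Gamma(v)|\le 32Eq\,w(v)\le M$, so $M\ge1$. Choose an integer $\nu\in[1,M]$ such that the set $W$ of remaining vertices with $|\Gamma(v)|=\nu$ weighs at least $1/(4M)$. Put $g=\nu q/M$. Every $v\in W$ has
$$w(v)\ge\frac{\nu}{32Eq}=\frac gs.$$

Choose $X\subseteq K$ by including each vertex independently with probability $\theta=\nu/(8M)$. Let $F=\{v\in W:\Gamma(v)\subseteq X\}$. Since $\theta\ln(1/\theta)\le1/e$, each $v\in W$ satisfies
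$$\Pr[v\in F]=\theta^\nu=e^{-8M\theta\ln(1/\theta)}\ge e^{-3M}.$$
Conditioned on $v\in F$, the expectation of $w(X)$ is at most $\nu q/s+\theta q\le g/4$. So $w(X)<g$ with conditional probability at least $3/4$. Summing over $v$ and using $M\ge1$, we get
$$\mathbb E\big[w(F)\cdot\mathbf 1\{w(X)<g\}\big]\ge\frac3{16M}\,e^{-3M}\ge e^{-5M}\ge q.$$

Fix an outcome with $w(X)<g$ and $w(F)\ge q$. The set $F$ has more than $s$ vertices, as each weighs less than $q/s$. Let $B$ consist of any $s$ of them. Then $w(B)\ge g$, and no edge joins $B$ to $K\setminus X$. So $(K\setminus X)\cup B$ is a good subset of $V$ that is heavier than $K$, a contradiction. ■

Heads can have more than two tuples, so they do not yet form a graph. Sampling removes this difficulty.

**Lemma 5** If $\rho\le2^{-24}$, every set $S$ has a subset $K$ of width $O(\Phi(n,\rho))$ with $P(K)\ge\rho P(S)$.

**Proof:** We may assume $|S|\ge3$ and $P(S)>0$. Scale so that $P(S)=1$. Let $x_j,y_j,z_j$ be the first three tuples of the $j$-th order, and put $\lambda=\rho^{3/4}$. Call a tuple *popular* if it equals $z_j$ for more than $1/(2\lambda^2)$ indices $j$. There are at most $2n\lambda^2$ popular tuples.

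Suppose they have total profit at least $1/2$. Let $K$ be the most profitable $2\rho$ fraction of them, rounded up. Then $P(K)\ge\rho$, and $|K|\le1+4n\rho^{5/2}=O(\Phi)$, because $\sqrt\rho\le1/\ln(1/\rho)$. We use $K$ as a single cluster.

Otherwise, sample $Y\subseteq S$ by keeping each tuple independently with probability $\lambda$. Let $E$ count the indices $j$ with $x_j,y_j\in Y$. Obtain $Y'$ by deleting $z_j$ from $Y$ for all these indices. A tuple that is not popular lies in $Y'$ with probability at least $\lambda/2$. Thus $\mathbb E[P(Y')]\ge\lambda/4$, while $\mathbb E[E]=n\lambda^2$. Some outcome therefore has
$$P(Y')\ge\frac\lambda8+\frac E{8n\lambda}.$$
In particular, $P(Y')\ge\lambda/8$ and $P(Y')^2\ge E/(16n)$. Put $q=\rho/P(Y')$. Then
$$q\le8\rho^{1/4}\le\rho^{1/8}\le1/8,\qquad Eq^2\le16n\rho^2.$$

Apply Lemma 4 to the edges $x_jy_j$ that lie inside $Y'$, with weights $P/P(Y')$. Since $\ln(1/q)\ge\frac18\ln(1/\rho)$, it gives $K\subseteq Y'$ with $P(K)\ge\rho$ and components of size $O(\Phi)$. No triple $x_j,y_j,z_j$ lies in $Y'$. So every nonempty head of $K$ is a vertex or an edge of this graph, and the components serve as clusters. ■

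**Proof of the upper bounds in Theorems 1–3:** We apply Theorem 4 throughout.

For $\rho\ge1/2$, use Lemma 3(a) with $k=\lfloor1/(1-\rho)\rfloor$, so that $k/(k+1)>\rho$. For $\rho<1/2$, use Lemma 3(b) with $q=\min(2\rho,1/2)$. In both cases one cluster of size $O(1+n\rho/(1-\rho))$ suffices. This proves the upper bound in Theorem 2.

We have $\rho/(1-\rho)\le1/\ln(1/\rho)$, so the same bound is $O(\Phi)$ when $\rho>2^{-25}$. For $\rho\le2^{-25}$, use Lemma 5 with $2\rho$ in place of $\rho$. This proves the upper bounds in Theorem 1.

Those in Theorem 3 follow from Lemma 3(c) and Lemma 3(a). ■

## 5 Lower Bounds

All three lower bounds use relations in which a profitable answer must contain many tuples that agree with each other.

### 5.1 Description of the Hard Relations

**Definition 5 (Pattern)** A *pattern* has $k$ *slots*, with positive integer profits $p_a$ of total $p^*$. It also has at most $\lfloor n/2\rfloor$ nonempty sets of slots, called *links*, which cover all slots.

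A *load* assigns a nonnegative integer $x_a$ to each slot so that every link $e$ either is *full*, meaning that $x_a=1$ for all $a\in e$, or has $\sum_{a\in e}x_a<|e|$. A load is *rich* if $\sum_ap_ax_a\ge\rho p^*$.

The pattern *forces $r$* if, in every rich load, some connected family of full links covers at least $r$ slots. Here two links are adjacent if they intersect. It *weakly forces $r$* if the same holds without connectivity. ■

**Lemma 6** Some pattern forces $\Omega(\Phi)$, and some pattern weakly forces $\Omega(1+n\rho/(1-\rho))$.

**Proof:** Put $b=\lfloor n/2\rfloor$ and $\epsilon=1-\rho$. Profits are 1 except in (ii).

*(i) One link.* A single link on $k<1/\epsilon$ slots forces $k$, because $k-1<\rho k$. In particular, 1 can always be forced.

*(ii) A sunflower.* Let $\epsilon\le1/4$ and $m=\lfloor1/(2\epsilon)\rfloor$. Take $b$ links of size $m$ that share one slot and are otherwise disjoint. Let $p_a$ be the number of links containing $a$. The profit of a load is $\sum_e\sum_{a\in e}x_a$, which is at most $p^*=bm$ minus the number of links that are not full.

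So a rich load has at most $\epsilon bm\le b/2$ such links. The full links are connected, and they cover at least $(m-1)b/2=\Omega(n/\epsilon)$ slots.

*(iii) A clique.* When all links have size 2, a load is the indicator of a vertex set, and the full links are the edges that it induces. For $t$ as in Theorem 3, the complete graph on $t\ge\sqrt n/2$ slots has at most $b$ edges. It forces $\lceil\rho t\rceil$ whenever $\rho t>1$.

*(iv) A random graph.* Put $b'=\lfloor n/4\rfloor$ and $k=\lfloor b'\rho/(4\ln(9/\rho))\rfloor$. If $\rho k\le3$, then $n\rho^2/\ln(9/\rho)=O(1)$ and (i) suffices for this term. Otherwise let $u=\lceil\rho k/3\rceil\ge2$, and draw $b'$ independent uniform ordered pairs of slots.

The probability that some two disjoint sets of size $u$ are joined by no pair is at most
$$\binom ku^2e^{-2b'u^2/k^2}\le(9/\rho)^{2u}\,e^{-2u\,b'\rho/(3k)}<1.$$
Fix an outcome where this does not happen. Discard loops and add a spanning path. There are at most $2b'\le b$ edges.

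Suppose that a set of at least $\rho k$ slots induced only components smaller than $\rho k/3$. We could group these components into two parts of size at least $u$ each, with no edge between the parts. This is impossible, so the pattern forces $u=\Omega(n\rho^2/\ln(9/\rho))$.

*(v) Singletons.* A pattern of $b$ distinct singleton links weakly forces $\lceil\rho b\rceil$.

Patterns (i) and (iii) account for the first two terms of $\Phi$. The third comes from (iv) when $\rho\le3/4$ and from (ii) otherwise. The second claim follows from (v) and (ii). ■

From now on the pattern is fixed, and constants may depend on it. Give each slot $a$ a set $X_a$ of pairs $(\lambda,w)$, with a *label* $0\le\lambda<L$ and a *witness* $0\le w<W$. Given labels $\lambda_1,\dots,\lambda_k$, say that slot $a$ *accepts* $w$ if $(\lambda_a,w)\in X_a$.

**Lemma 7** One can assign a tuple to every triple $(a,\lambda,w)$, and a query to every label vector, independently of the sets $X_a$, with $N=kLW$ and $D=N^{O(1)}$. In the relation consisting of the tuples with $(\lambda,w)\in X_a$, the following hold.

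(a) If all slots accept a common witness, then $\mathrm{OPT}\ge p^*$.

(b) In every feasible set, the numbers of tuples per slot form a load. The tuples in a full link have the queried labels and a common witness.

**Proof:** Tuples of slot $a$ have profit $p_a$. Put $B=k(L+W)+1$ and $Z=B^{3k}$. Each link $e=\{a_0,\dots,a_{m-1}\}$ receives two attributes, and unused attributes are zero.

For the triple $(a_i,\lambda,w)$, define
$$\phi=B^i+\lambda B^{m+i}+wB^{2m+i}+(W-w)B^{2m+((i+1)\bmod m)}.$$
Its two values are $Z+\phi$ and $Z-\phi$. Tuples of slots outside $e$ have both values zero. The two budgets are $mZ+\phi^*$ and $mZ-\phi^*$, where
$$\phi^*=\sum_{i<m}\big(B^i+\lambda_{a_i}B^{m+i}+WB^{2m+i}\big).$$

Adding the two constraints shows that a feasible set has at most $m$ tuples from $e$. If it has exactly $m$, the constraints hold precisely when their values $\phi$ sum to $\phi^*$. This sum has no carries in base $B$. The first $m$ digits then say that there is one tuple per slot, the next $m$ fix the labels, and the last $m$ say that consecutive witnesses are equal. This proves (b). It also shows that the $k$ tuples with the queried labels and a common witness are feasible, which proves (a). ■

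**Observation 1** Suppose that the pattern forces $r$. If all slots accept a common witness, every $\rho$-answer has profit at least $\rho p^*$. If no witness is accepted by $r$ slots, every feasible set has profit less than $\rho p^*$. ■

### 5.2 Arbitrary Data Structures

We encode a partial match query as $k$ labels, any $r$ of which determine it. Each label has only a $1/r$ fraction of its bits, so the relation can include all possible labels.

**Theorem 5** If some pattern forces $r$, then $\sigma(n,\rho)\ge hr$.

**Proof:** Take a partial match instance $B_1,\dots,B_U$ with $U\le2^{\beta\ell}$, and put $z=\lceil\log_2U\rceil+4$. For each $u$, choose a $z\times\ell$ matrix $M_u$ over $\mathbb F_2$ whose rows are independent uniform vectors supported on $B_u$. If $q$ is zero on $B_u$, then $M_uq=0$. Otherwise $M_uq=0$ with probability $2^{-z}$. So, with error at most $1/16$, it suffices to decide whether $M_uq=0$ for some $u$.

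*Labels.* Fix a field $\mathbb F$ with $2^f\ge k$ elements, and distinct $\xi_1,\dots,\xi_k\in\mathbb F$. Pad $\ell$ to a multiple of $fr$. View $q$ as $r$ vectors $q_0,\dots,q_{r-1}$ over $\mathbb F$, and set
$$\lambda_a(q)=\sum_{i<r}\xi_a^{\,i}q_i.$$
Each label has $\ell/r$ bits. For every set $I$ of $r$ slots, the map $q\mapsto(\lambda_a(q))_{a\in I}$ is an $\mathbb F_2$-linear bijection, by interpolation. Hence there are $\mathbb F_2$-linear maps $M_{u,I,a}$ such that, for all $q$,
$$M_uq=\sum_{a\in I}M_{u,I,a}\,\lambda_a(q).\tag{3}$$

*Witnesses.* A witness consists of an index $u$ and vectors $y_{I,a}\in\mathbb F_2^z$, one for each $r$-set $I$ and each $a\in I$, such that $\sum_{a\in I}y_{I,a}=0$ for every $I$. Put $(\lambda,w)$ in $X_a$ when
$$M_{u,I,a}\,\lambda=y_{I,a}\qquad\text{for all }I\ni a.$$
These sets do not depend on $q$.

If $M_uq=0$, then by (3) the vectors $y_{I,a}=M_{u,I,a}\lambda_a(q)$ form a witness, and all slots accept it. Conversely, if the $r$ slots of some $I$ accept a witness, then (3) gives $M_uq=\sum_{a\in I}y_{I,a}=0$. By Observation 1, the profit of one $\rho$-answer decides the question. A constant number of independent copies of the index reduces the total error below $1/3$.

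*Size.* Let $J=\binom kr$. There are at most $U2^{zrJ}$ witnesses, so
$$N=O\big(2^{\ell(1/r+\beta(1+rJ))}\big),\qquad \log ND=O(\ell).$$
An index of size $\tilde O(N^s)$ therefore gives query time $\mathrm{poly}(\ell)$ and shows that $h\le s(1/r+\beta(1+rJ))$. Let $\beta\to0$ and $s\to\sigma$. ■

### 5.3 Aggregates over Self-Joins

In $r$-party disjointness, the input is $r$ subsets of $\{1,\dots,u\}$. Player $i$ sees all but the $i$-th, and the players must decide whether the sets have a common element. For $r\ge2$, Sherstov [16] proved that every bounded-error randomized protocol communicates $\Omega(\sqrt u/(r2^r))$ bits.

**Theorem 6** If some pattern forces $r$, then $\alpha(n,\rho)\ge r$.

**Proof:** Let $r\ge2$, and suppose that $\tilde O(1)$ probes of arity less than $r$ suffice. Give each of the $J=\binom kr$ sets $I$ of $r$ slots its own disjointness instance $(Y_{I,a})_{a\in I}$. Use a single label. A witness is a vector $(w_I)\in\{1,\dots,u\}^J$, and slot $a$ accepts it if $w_I\in Y_{I,a}$ for all $I\ni a$.

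If all instances intersect, all slots accept a common witness. If none does, no witness is accepted by $r$ slots. By Observation 1, the probability that the algorithm reports profit at least $\rho p^*$ is larger by at least $1/3$ in the first case.

Take any distribution on disjoint instances and any distribution on intersecting ones. Draw the $J$ instances independently, and switch them from the first distribution to the second, one at a time. For some $I$, the switch raises this probability by at least $1/(3J)$.

We obtain a protocol by placing the players' input at $I$ and drawing the other instances with public coins. Player $a\in I$ knows all tuples outside slot $a$. A list of fewer than $r$ tuples omits some slot of $I$, and we assign the list to the first such player. To simulate a probe, each player announces the aggregate over the lists assigned to them. Since $\log ND=O(\log u)$, the protocol uses $\mathrm{polylog}(u)$ bits.

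Thus every pair of distributions is separated with gap $1/(3J)$ by a protocol of this cost. By the minimax theorem, one public-coin protocol of this cost achieves that gap between every intersecting input and every disjoint input. Repeating it $O(J^2)$ times solves disjointness, which contradicts Sherstov's bound for large $u$. ■

### 5.4 Stored Answers

**Theorem 7** If some pattern weakly forces $r$, then $\mu(n,\rho)\ge r$.

**Proof:** Let $W=1$, let $L\ge k$ be prime, and allow every label in every slot. For each polynomial over $\mathbb F_L$ of degree less than $r$, use its values at $k$ fixed distinct points as the labels of a query.

By Lemma 7, a $\rho$-answer has a rich load, so its full links fix the labels of at least $r$ slots. Which links are full depends only on the answer. The answer therefore determines the polynomial, and $L^r=(N/k)^r$ different sets are needed. ■

Lemma 6 and Theorems 5–7 give the lower bounds in Theorems 1 and 2. Patterns (iii) and (i) give those in Theorem 3(a) and 3(b), respectively.

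## 6 Related Work

The indexing problem is due to Guha et al. [12], who build on the approximate Pareto sets of Papadimitriou and Yannakakis [15]. Herzel et al. [13] show that such sets can be exact in one objective but not, in general, in two. Lemma 1 is a standard construction of this kind. Theorem 2 determines the cost of exactness in all knapsack constraints. Package queries [7] continue the database side of the subject. Eberle et al. [10] maintain approximate knapsack solutions under updates when items have one weight.

For a single instance and $\rho=1-\epsilon$, Caprara et al. [8] obtain time $O(N^{\lceil n\rho/(1-\rho)\rceil})$. Bringmann, Kulik and Węgrzycki [6] obtain $N^{(n-1)/(2\epsilon)+O(n)}$ and relate the case $n=2$ to $k$-SUM. They combine slack, representative solutions with one exact attribute, and range searching, all of which appear in Sections 4.1–4.3. Our upper bound for $\rho$ bounded away from zero is close to those methods. The new parts of the upper bound are the decomposition into independent clusters and Lemmas 4 and 5.

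Doron-Arad, Kulik and Manurangsi [9] give an $\Omega(1/\sqrt n)$-approximation in time $(n\log D)^{O(n^2)}$ plus a polynomial. Under the gap exponential time hypothesis, they bound the running time exponent from below by $\Omega(\sqrt n)$ for constant $\rho$, and by $\Omega((n/\epsilon)/\log^2(n/\epsilon))$ for $\epsilon=O(1/\log n)$. Those bounds do not restrict an index with unlimited preprocessing. Ours do not use the exponential time hypothesis, whose claimed refutation is reported in [6].

Lemma 7 follows the encoding of an equation by two constraints in [14] and the packing of equations into digits in [9]. The choice of profits in pattern (ii) also comes from [9]. Creating a gap from a code and a short guessed witness is in the spirit of distributed PCPs [1]. The colors in Section 4 are a form of color-coding [2]. Lemma 3(c) is a multigraph case of the judicious partition bound of Bollobás and Scott [4]. The exchange in Lemma 4 resembles the shrink-and-extend step in quantitative proofs of the Erdős–Stone theorem [3].

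The curse of dimensionality for exact search is discussed in [5]. Its strongest form, which demands exponential space for any sublinear query time, is false [11]. The hypothesis $h>0$ concerns only query time polynomial in the dimension.

## 7 Conclusions

For OPAC queries with upper bounds on sums, feasible answers in polylogarithmic time are governed by the exponent $1+\rho\sqrt n+n\rho^2/\ln(1/\rho)$, up to a constant factor. This holds unconditionally for the arity of aggregate probes, and it holds for the size of arbitrary indices if $h>0$.

Because the index consists of range trees, it also supports updates and selections. With width parameter $s$, inserting or deleting a tuple changes $\tilde O(N^{s-1})$ stored points. Range selections on a fixed number of further attributes are handled by storing the minimum and maximum of each such attribute as extra coordinates.

The constants and logarithmic factors in our construction are large, and we have not evaluated it experimentally. The exact value of $\sigma(n,\rho)$ remains open, as does an unconditional matching lower bound for arbitrary data structures.

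## References

[1] A. Abboud, A. Rubinstein, and R. Williams. Distributed PCP Theorems for Hardness of Approximation in P. *Proceedings of FOCS*, 2017.

[2] N. Alon, R. Yuster, and U. Zwick. Color-Coding. *Journal of the ACM*, 42(4), 1995.

[3] B. Bollobás and P. Erdős. On the Structure of Edge Graphs. *Bulletin of the London Mathematical Society*, 5, 1973.

[4] B. Bollobás and A. D. Scott. Judicious Partitions of Graphs. *Periodica Mathematica Hungarica*, 26, 1993.

[5] A. Borodin, R. Ostrovsky, and Y. Rabani. Lower Bounds for High Dimensional Nearest Neighbor Search and Related Problems. *Proceedings of STOC*, 1999.

[6] K. Bringmann, A. Kulik, and K. Węgrzycki. Fine-Grained Complexity of Approximating Vector Knapsack: A Faster Algorithm and Equivalence with $k$-SUM in 2D. arXiv:2608.27600, 2026.

[7] M. Brucato, J. F. Beltran, A. Abouzied, and A. Meliou. Scalable Package Queries in Relational Database Systems. *Proceedings of the VLDB Endowment*, 9(7), 2016.

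[8] A. Caprara, H. Kellerer, U. Pferschy, and D. Pisinger. Approximation Algorithms for Knapsack Problems with Cardinality Constraints. *European Journal of Operational Research*, 123(2), 2000.

[9] I. Doron-Arad, A. Kulik, and P. Manurangsi. Fine Grained Lower Bounds for Multidimensional Knapsack. arXiv:2407.10146, 2024.

[10] F. Eberle, N. Megow, L. Nölke, B. Simon, and A. Wiese. Fully Dynamic Algorithms for Knapsack Problems with Polylogarithmic Update Time. *Proceedings of FSTTCS*, 2021.

[11] K. Gajulapalli, A. Golovnev, S. King, and S. Saraogi. Online Orthogonal Vectors Revisited. arXiv:2605.04798, 2026.

[12] S. Guha, D. Gunopulos, N. Koudas, D. Srivastava, and M. Vlachos. Efficient Approximation of Optimization Queries Under Parametric Aggregation Constraints. *Proceedings of VLDB*, 2003.

[13] A. Herzel, C. Bazgan, S. Ruzika, C. Thielen, and D. Vanderpooten. One-Exact Approximate Pareto Sets. arXiv:1908.10561, 2019.

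[14] A. Kulik and H. Shachnai. There Is No EPTAS for Two-Dimensional Knapsack. *Information Processing Letters*, 110(16), 2010.

[15] C. Papadimitriou and M. Yannakakis. On the Approximability of Trade-offs and Optimal Access of Web Sources. *Proceedings of FOCS*, 2000.

[16] A. A. Sherstov. Communication Lower Bounds Using Directional Derivatives. *Journal of the ACM*, 61(6), 2014.

[17] D. E. Willard and G. S. Lueker. Adding Range Restriction Capability to Dynamic Data Structures. *Journal of the ACM*, 32(3), 1985.
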